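# A SHORT PROOF OF THE CHARACTERIZATION OF LOWER SEMICONTINUOUS CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Correa, Jofré, and Thibault that, for a proper lower semicontinuous function on a real Banach space, convexity is equivalent to monotonicity of the Clarke subdifferential. The midpoint inequality is obtained directly by applying Ekeland's principle to a function of two points.

## 1. INTRODUCTION

In [4] Correa, Jofré, and Thibault proved that a proper lower semicontinuous function $f$ on a reflexive Banach space is convex exactly when its Clarke subdifferential $\partial f$ is monotone. The locally Lipschitzian case is due to Clarke [3, Proposition 2.2.9] and the finite dimensional case to Poliquin [10]. The proof in [4] combines Zagrodny's approximate mean value theorem [12] with the Moreau-Yosida approximation, a Kadec renorming, and Fréchet subgradients. Reflexivity was removed in [5], where the mean value theorem remains the main tool. Ivanov and Zlateva [8] replaced that theorem by barrier functions. They use one minimization argument to show that every subgradient defines an affine minorant of $f$, and a second to show that $f$ is the supremum of these minorants.

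The proof in this note, valid in every real Banach space, needs neither of those two steps, nor any mean value theorem, regularization, or renorming. We approximately minimize $f(x)+f(y)$ plus a symmetric penalty. Monotonicity, used once, forces the two resulting points to coincide, and the midpoint inequality follows. The only results quoted are Ekeland's principle and the formula for the support function of $\partial f(x)$.

Several ingredients are borrowed. Penalizing the distance to a segment before applying Ekeland's principle comes from the proofs of mean value inequalities; see [12] and [9, Theorem 2.1]. Doubling the variables is standard for viscosity solutions [6], where convexity has also been proved by minimizing over the decompositions of a point [1]. Under a different hypothesis, a midpoint inequality is obtained in [2] by moving two points along descent curves. We do not know of an earlier proof of the present theorem by the argument below.

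## 2. DEFINITIONS AND PROPERTIES

Throughout, $E$ is a real Banach space with dual $E^*$, and $f:E\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and proper, that is, $\operatorname{dom}f=\{x: f(x)<+\infty\}$ is nonempty. For $x\in\operatorname{dom}f$ and $h\in E$ put

$$
f^\uparrow(x;h)=\sup_{\varepsilon>0}\ \limsup_{\substack{y\to x,\ f(y)\to f(x)\\ t\to0^+}}\ \inf_{\|k-h\|<\varepsilon}\frac{f(y+tk)-f(y)}{t},
$$

where $y=x$ is allowed in the upper limit. The Clarke subdifferential is

$$
\partial f(x)=\{x^*\in E^*:\ \langle x^*,h\rangle\le f^\uparrow(x;h)\ \text{ for all } h\in E\},
$$

with $\partial f(x)=\emptyset$ outside $\operatorname{dom}f$. It is *monotone* if

$$
\langle u^*,v-u\rangle+\langle v^*,u-v\rangle\le0\quad\text{whenever } u^*\in\partial f(u),\ v^*\in\partial f(v).
$$

The first property is the basic duality between $f^\uparrow$ and $\partial f$; see Rockafellar [11, Theorem 4].

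**2.1. Property.** *If $x\in\operatorname{dom}f$ and $f^\uparrow(x;0)>-\infty$, then $\partial f(x)\ne\emptyset$ and $f^\uparrow(x;h)=\sup_{x^*\in\partial f(x)}\langle x^*,h\rangle$ for all $h\in E$.*

The second is a standard necessary condition for a minimum. Recall that a continuous convex function $g:E\to\mathbb R$ is locally Lipschitzian and has finite one-sided directional derivatives $g'(x;h)$.

**2.2. Property.** *Let $g:E\to\mathbb R$ be convex and continuous, and let $x\in\operatorname{dom}f$ be a local minimizer of $f+g$. Then $\partial f(x)\neq\emptyset$ and*

$$
\sup_{x^*\in\partial f(x)}\langle x^*,h\rangle\ge -g'(x;h)\quad\text{for all } h\in E.
$$

*Proof.* Let $L$ be a Lipschitz constant of $g$ near $x$, and let $\varepsilon>0$. For small $t>0$ and all $k$ with $\|k-h\|<\varepsilon$,

$$
f(x+tk)-f(x)\ge g(x)-g(x+tk)\ge g(x)-g(x+th)-Lt\varepsilon .
$$

Taking $y=x$ in the definition of $f^\uparrow$ gives $f^\uparrow(x;h)\ge-g'(x;h)-L\varepsilon$. Let $\varepsilon\to0$ and apply Property 2.1. $\square$

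The third is the well-known easy half of the characterization.

**2.3. Property.** *If $f$ is convex, then $\partial f$ is monotone.*

*Proof.* Let $u^*\in\partial f(u)$ and $v^*\in\partial f(v)$. In the definition of $f^\uparrow(u;v-u)$ choose $k=v-y$. By convexity the difference quotient is at most $f(v)-f(y)$ for $t\le1$, so $\langle u^*,v-u\rangle\le f(v)-f(u)$. Exchange $u$ and $v$ and add. $\square$

## 3. THE CHARACTERIZATION

We use the variational principle of [7] in the following form.

**3.1. Ekeland's principle.** *Let $(M,d)$ be a complete metric space and let $G:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below. If $G(z_0)<+\infty$ and $\delta>0$, there is $z\in M$ such that $G(z)\le G(z_0)$ and $G(z)\le G(w)+\delta\,d(w,z)$ for all $w\in M$.*

The idea is to move two points toward each other. To first order, monotonicity prevents the sum of their values from increasing. If a small multiple of their distance is added, the total strictly decreases, so at a minimum the points must be equal.

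**3.2. Theorem.** *Let $E$ be a real Banach space and let $f:E\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. Then $f$ is convex if and only if $\partial f$ is monotone.*

*Proof.* In view of Property 2.3, assume that $\partial f$ is monotone. Fix distinct $a,b\in\operatorname{dom}f$ and put $c=(a+b)/2$. It suffices to prove

$$
2f(c)\le f(a)+f(b).
$$

Indeed, iteration then gives the convexity inequality for dyadic weights, and lower semicontinuity gives it for all weights.

(1) *Choice of two points.* Let $D$ be the distance to the segment $[a,b]$, a continuous convex function, and choose $\ell\in E^*$ with $\ell(a)\ne\ell(b)$. Since $f$ is lower semicontinuous and $[a,b]$ is compact, $f$ is bounded below on the closed set $U=\{D\le r\}$ for some $r>0$. For $n\ge1$ define on $U\times U$ the symmetric function

$$
G_n(x,y)=f(x)+f(y)+n\big[D(x)+D(y)+\ell(x+y-2c)^2\big]+\frac2n\|x-y\| .
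$$

Ekeland's principle, with $z_0=(a,b)$ and $\delta=1/n$, gives $u_n,v_n\in U$ such that

$$
G_n(u_n,v_n)\le G_n(a,b)=f(a)+f(b)+\frac2n\|a-b\| \tag{A}
$$

and, for all $x,y\in U$,

$$
G_n(u_n,v_n)\le G_n(x,y)+\frac1n\big(\|x-u_n\|+\|y-v_n\|\big). \tag{B}
$$

As $f$ is bounded below on $U$, (A) shows that $u_n,v_n\in\operatorname{dom}f$ and

$$
D(u_n)+D(v_n)+\ell(u_n+v_n-2c)^2\to0. \tag{C}
$$

In particular, $u_n$ and $v_n$ are interior to $U$ for large $n$.

(2) *The two points coincide.* Fix such an $n$ and write $u=u_n$, $v=v_n$. By (B) with $y=v$, the point $u$ is a local minimizer of $f+g$, where $g$ is the continuous convex function

$$
g(x)=nD(x)+n\,\ell(x+v-2c)^2+\frac2n\|x-v\|+\frac1n\|x-u\| .
$$

At $u$, in the direction $v-u$, the derivative of $D$ is at most $D(v)-D(u)$ by convexity, and the two norms have derivatives $-\|u-v\|$ and $\|u-v\|$ respectively. Hence

$$
g'(u;v-u)\le n\theta-\frac1n\|u-v\|,\qquad \theta=D(v)-D(u)+2\,\ell(u+v-2c)\,\ell(v-u).
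$$

Exchanging $u$ and $v$ changes $\theta$ into $-\theta$. Since $G_n$ is symmetric, Property 2.2 applies at both points and gives

$$
\sup_{u^*\in\partial f(u)}\langle u^*,v-u\rangle\ge\frac1n\|u-v\|-n\theta,\qquad
\sup_{v^*\in\partial f(v)}\langle v^*,u-v\rangle\ge\frac1n\|u-v\|+n\theta .
$$

By monotonicity the sum of the two suprema is at most $0$. Therefore $u=v$.

(3) *Conclusion.* Now (C) gives $D(u_n)\to0$ and $\ell(u_n)\to\ell(c)$. By compactness, a subsequence of $(u_n)$ converges to a point of $[a,b]$, and this point is $c$ because $\ell$ is injective on $[a,b]$. By (A), $2f(u_n)\le f(a)+f(b)+\frac2n\|a-b\|$ for large $n$. Lower semicontinuity yields $2f(c)\le f(a)+f(b)$. $\square$

**3.3. Remark.** When $E$ is finite dimensional, $U$ is compact. One can then take for $(u_n,v_n)$ a minimizer of $G_n$, and Ekeland's principle is not needed.

**3.4. Remark.** The proof of convexity uses only the monotonicity of $\partial f$ and Property 2.2. Thus a proper lower semicontinuous $f$ is convex as soon as some monotone operator $T:E\rightrightarrows E^*$ satisfies Property 2.2 in place of $\partial f$.

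This covers the abstract subdifferentials $\tilde\partial$ of [8, Theorem 2]. Let $T(x)$ be the set of weak\* limits of sequences $x_k^*\in\tilde\partial f(x_k)$ with $x_k\to x$. Weak\* convergent sequences are bounded, so $T$ is monotone whenever $\tilde\partial f$ is. At a local minimizer $x$ of $f+g$, the axioms of [8] provide $x^*\in T(x)$ such that $-x^*$ is a subgradient of the convex function $g$ at $x$. Hence $\langle x^*,h\rangle\ge-g'(x;h)$ for all $h$, as required.
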